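\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\evE}{\mathscr{E}}
\newcommand{\ratio}{\mathscr{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}

\title{\bf Shortlisting in Stages Under Multiplicative Implicit Bias:\\ When Non-intersectional Constraints Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When candidates belong to several groups that face implicit bias, lower bounds on the number selected from each group can fail to recover the utility of an unbiased selection. Mehrotra, Pradelski, and Vishnoi proved this for selections made in one step, and proposed constraining all $2^p$ intersections of the $p$ groups. We show that constraints on the $p$ group counts suffice if the pool is narrowed in stages.

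We assume multiplicative bias, i.i.d.\ utilities with a smooth density bounded above and below on an interval, a constant selection rate, and a decision maker who optimizes each stage separately. If the combined bias is at most a factor $B$, then $\widetilde O(\eps^{-2})\log B$ stages recover a $1-\eps$ fraction of the optimal utility. This holds for any number of groups and any overlaps, and it needs only $\widetilde O(\eps^{-3}p\log^2B)$ candidates. Each stage offers a menu of lower-bound vectors that adapts to the earlier shortlists. The menus do not use the scores, the bias parameters, or the utility distribution. If the order of the biases is known, one vector of lower bounds per stage is enough.

For small fixed $\eps$, the order $\log B$ is optimal, even for a fully informed policy maker. The direction of the process also matters. If the stages hire candidates instead of rejecting them, then $B^{\Omega(1)}$ stages can be needed to recover any fixed fraction above $8/9$.
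\end{abstract}

\section{Introduction}\label{sec:intro}

Evaluators in hiring and admissions can undervalue the members of some groups without intending to. Rules that guarantee these groups a minimum number of places, such as the Rooney Rule, are a common response. Kleinberg and Raghavan~\cite{KR18} modeled this \emph{implicit bias} as a factor that scales down the utility that a decision maker observes. They showed that such a rule can raise the true, or \emph{latent}, utility of the selection. With one affected group, a suitable lower bound recovers nearly all of the latent utility~\cite{CMV20}.

A person can belong to several affected groups at once~\cite{Cre89}. Mehrotra, Pradelski, and Vishnoi~\cite{MPV22} studied the case in which the bias factors of these groups multiply. They compared \emph{non-intersectional} constraints, which bound the number selected from each of the $p$ groups, with \emph{intersectional} constraints, which bound the number selected from each of the $2^p$ intersections. Already for two groups, the first kind can lose about $1/9$ of the latent utility, however the bounds are chosen. The second kind loses almost nothing in a large pool.

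This leaves a policy maker with a difficult choice. Existing rules and compliance reports mostly concern one group at a time. Intersectional constraints call for exponentially many quotas, and their guarantee in~\cite{MPV22} is proved for pools of size of order at least $p4^p$.

The negative result concerns a selection made in one step. Many selections pass through a sequence of shrinking shortlists, and the Rooney Rule itself is a rule about a shortlist. We therefore ask:

\begin{center}
\fbox{\parbox{0.92\linewidth}{\em Can constraints on group counts alone recover the latent utility when they are imposed on successive shortlists? If so, how many shortlists are needed?}}
\end{center}

\subsection{Our Contributions}

We keep the multiplicative model of~\cite{MPV22} and let the selection proceed through a \emph{funnel} of nested shortlists. At each stage the decision maker keeps the allowed shortlist of highest observed utility. They learn nothing along the way, and their bias never changes. Our positive results assume a constant selection rate and i.i.d.\ utilities with a smooth density bounded above and below on an interval. Let $B$ be a known bound on the combined bias factor.

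Our main result is that $\widetilde O(\eps^{-2})\log B$ stages recover a $1-\eps$ fraction of the optimal latent utility (Theorem~\ref{thm:main}). Whether a shortlist is allowed depends only on its size and its $p$ group counts: it must meet some vector from a menu of lower bounds. The number of stages does not depend on $p$, on the overlaps, or on the pool size. Like intersectional constraints, the policy uses group memberships but not the bias parameters or the utility distribution. For fixed $B$ and $\eps$, it needs a pool of size only $O(p\log p)$.

If the policy maker knows the order of the biases, each menu can be replaced by one vector of lower bounds (Theorem~\ref{thm:plain}). For two groups, this knowledge is unnecessary. Thus, on the two-group instances with uniform utilities where~\cite{MPV22} prove that ordinary lower bounds fail, the same type of constraint succeeds when it is applied in stages.

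We complement these results with two lower bounds for uniform utilities. Both allow arbitrary constraints on group counts and a fully informed policy maker. First, $\Omega(\log B)$ stages are necessary for small fixed $\eps$, so the dependence on $B$ is tight (Theorem~\ref{thm:lb}). Second, a process that \emph{hires} in stages can need $B^{\Omega(1)}$ stages to recover any fixed fraction above $8/9$ (Theorem~\ref{thm:hire}). Rejecting in stages can therefore be exponentially more efficient than hiring in stages.

\subsection{Related Work}

\paragraph{Constraints under implicit bias.}
The closest work is~\cite{MPV22}, from which we take the one-stage problem and the utility ratio. The bias model is due to~\cite{KR18,CMV20}. For rankings, \cite{CMV20} show that non-intersectional constraints can be optimal if they are chosen using the latent utilities, which our policies never see. Carvalho, Pradelski, and Williams~\cite{CPW} show that non-intersectional affirmative action generically cannot produce a representative outcome. Kearns et al.~\cite{KNRW18} study the related failure of group-by-group fairness in classification.

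\paragraph{Selection in several stages.}
Emelianov et al.~\cite{EAGGL19} bound the cost of requiring fairness at every stage, and Blum, Stangl, and Vakilian~\cite{BSV22} optimize a screening pipeline under equal opportunity. In these models, later stages bring new information about the candidates. In ours they bring none. For other work on interventions in multistage hiring, see~\cite{EGGL20,FF26}. Hu, Ratz, and Charpentier~\cite{HRC23} treat several attributes in sequence by modifying predictions, whereas our policies leave the scores untouched.

\paragraph{Techniques.}
Limiting a biased agent by a budget is a standard idea in mechanism design and delegation~\cite{JS07,Fra14}. Fixing group counts cancels additive group effects, which is the invariance behind regression rank scores~\cite{GJ92}. Our bound on prices adapts the revenue curves of auction theory~\cite{Mye81,BR89,Ala14}. Our lower bounds build on the exchange of $\{00,11\}$ with $\{01,10\}$ used in~\cite{MPV22}.

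\section{Model}\label{sec:model}

\emph{Notation.} We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. For $\sigma\in\zo^p$, $|\sigma|$ is its number of ones, and $\sigma\oplus\ell$ is $\sigma$ with coordinate $\ell$ flipped. The binary entropy function is $H_2$.

\subsection{Items, Groups, and Implicit Bias}

There are $m$ items, of which $n$ must be selected, and $p\ge1$ groups $G_1,\dots,G_p\subseteq[m]$. Item $i$ has a membership vector $\sigma^i\in\zo^p$, and $I_\sigma=\{i:\sigma^i=\sigma\}$ is an \emph{intersection}. The latent utilities $w_i$ are drawn independently from a distribution $\cD$. For bias parameters $\beta_1,\dots,\beta_p\in(0,1]$, the decision maker observes
\[
\widehat w_i=\beta(i)\,w_i,\qquad\text{where}\qquad \beta(i)=\prod_{\ell:\,i\in G_\ell}\beta_\ell .
\]
The groups and the bias parameters are fixed before the utilities are drawn. The bias is \emph{$B$-bounded} if $\beta_1\cdots\beta_p\ge1/B$.

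\begin{assumption}\label{asmp}
The support of $\cD$ is an interval $[w_{\min},1]$ with $w_{\min}\geq 0$. On it, $\cD$ has a differentiable density $\mu$ with $c\le\mu\le1/c$ and $|\mu'|\le1/c$, for a constant $c>0$.
\end{assumption}

\noindent The right endpoint $1$ is a choice of units. Uniform, truncated normal, and truncated power-law distributions all qualify. For interval supports, this is the condition on $\cD$ in~\cite[Assumption~1]{MPV22} together with a bound on $\mu'$.

\subsection{Selection in Stages}

A \emph{funnel} with $r$ stages produces shortlists $[m]=X_0\supseteq X_1\supseteq\dots\supseteq X_r$ with $|X_r|=n$. Before stage $j$, the policy maker has seen the earlier shortlists and the membership vectors. They announce a size $n_j$ and a \emph{menu} of vectors $L\in\R^p$. A set $X\subseteq X_{j-1}$ of size $n_j$ is allowed if, for some $L$ on the menu,
\[
|X\cap G_\ell|\ge L_\ell\qquad\text{for all }\ell\in[p].
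\]
The decision maker takes $X_j$ to be an allowed set of maximum observed utility, breaking ties arbitrarily. One stage with a one-vector menu is the non-intersectional model of~\cite{MPV22}. As in that model, the policy maker may use the composition of the pool to choose the constraint, but the constraint refers only to group counts.

More generally, call a stage \emph{marginal} if whether a set is allowed depends only on its size and its $p$ group counts. Every stage with a menu is marginal.

\subsection{Utility Ratio}

Let $w_{(1)}\ge\dots\ge w_{(m)}$ be the sorted latent utilities. The utility ratio of a process with final selection $S$ is
\[
\ratio=\Ex\left[\frac{\sum_{i\in S}w_i}{\sum_{k\le n}w_{(k)}}\right].
\]

\section{Results}\label{sec:results}

\subsection{Near-Optimal Latent Utility From Constraints on Group Counts}

Our policy works in phases. At the start of a phase, each remaining item supplies a small credit $\delta$. The decision maker pays for each batch of rejections with these credits. The credits need not come from the rejected items or from their intersections. They only have to cover the batch group by group.

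\begin{center}
\fbox{\parbox{0.94\linewidth}{
\textbf{The credit funnel}, with credit $\delta$ and batch size $b$.

\smallskip
Start with $X=[m]$, and run phases until $|X|=n$. A phase sets $z_i=\delta$ for all $i\in X$. It then repeats the following stage while $|X|>n$ and $\sum_{i\in X}z_i\ge b$.
\begin{enumerate}
\item Let $b'=\min\{b,|X|-n\}$ and $Y=\{y\in\R^X:\ 0\le y_i\le z_i,\ \sum_iy_i=b'\}$.
\item Announce the size $|X|-b'$ and the menu $\{L(y):y\in Y\}$, where
\[
L_\ell(y)=|X\cap G_\ell|-\sum_{i\in X\cap G_\ell}y_i-p.
\]
\item The decision maker rejects a batch $R$. Choose any $y\in Y$ such that $X\setminus R$ meets $L(y)$. Replace $z$ by $z-y$ and $X$ by $X\setminus R$.
\end{enumerate}}}
\end{center}

\begin{theorem}[\textbf{A funnel recovers almost all utility}]\label{thm:main}
For all $c,\eta>0$ there is a constant $C$ with the following property. Let $0<\eps<1$, $B\ge2$, and $K=C\ln^C(e/\eps)$. Suppose that $n\ge\eta m$ and
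\[
m\ge K\,\eps^{-3}\,p\,(\ln B)^2\ln(2+p\ln B).
\]
Then there are $\delta$ and $b$, depending only on $c,\eta,\eps,B$, and $m$, such that the credit funnel is feasible at every stage and has at most $K\eps^{-2}\ln B$ stages. It achieves
\[
\ratio\ge1-\eps
\]
for all groups $G_1,\dots,G_p$, all $B$-bounded biases, and all $\cD$ satisfying Assumption~\ref{asmp}.
\end{theorem}

\emph{Dependence on $p$.} For fixed $c,\eta,\eps$, and $B$, the number of stages is a constant, and each stage but the last rejects a constant fraction of the pool. The theorem applies even when no two items lie in the same intersection. In that case an intersectional lower bound could only name an individual to be selected.

\emph{Computational complexity.} Checking a shortlist and finding $y$ is a linear feasibility problem. The decision maker also need not solve an integer program. The proof only requires that the observed utility of each rejected batch be at most the value of the linear program in Lemma~\ref{lem:price}. The proof of that lemma finds such a batch in polynomial time.

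\subsection{One Vector of Lower Bounds per Stage}

Fix an ordering $i_1,\dots,i_m$ of the items. The \emph{ordered} credit funnel replaces $Y$ by the single vector that spends the first $b'$ units of remaining credit, in this order. Each of its stages imposes an ordinary non-intersectional constraint.

\begin{theorem}[\textbf{Ordinary lower bounds suffice given an ordering}]\label{thm:plain}
Theorem~\ref{thm:main} also holds for the ordered credit funnel, provided that
\begin{equation}\label{eq:variation}
\sum_{k=1}^{m-1}\bigl|\ln\beta(i_{k+1})-\ln\beta(i_k)\bigr|\le\ln B.
\end{equation}
\end{theorem}

\noindent Sorting the items by $\beta(i)$ satisfies~\eqref{eq:variation}, so it is enough to know which intersections face more bias than which. If all $\beta_\ell$ are equal, one can sort by the number of memberships. If $p=2$, the ordering $I_{00},I_{10},I_{11},I_{01}$ satisfies~\eqref{eq:variation} with $B^2$ in place of $B$, for every $B$-bounded bias.

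\subsection{The Number of Stages and Their Direction}

In the next two theorems, $\cD$ is uniform on $[0,1]$, and the constraints may depend on the bias and on the realized utilities. An \emph{instance} fixes $p$, the bias parameters, the fractions $\pi_\sigma=|I_\sigma|/m$, and $\alpha=n/m$. We set $B=1/(\beta_1\cdots\beta_p)$. Limits are taken as $m\to\infty$ along values that make all sizes integers.

\begin{theorem}[\textbf{Logarithmically many stages are necessary}]\label{thm:lb}
\leavevmode
\begin{enumerate}
\item[(a)] For every large $p$ there is an instance with $\alpha=1/2$ and $\ln B=\Theta(p)$ on which every funnel with at most $p/18$ marginal stages has $\limsup\ratio\le1-10^{-4}$.
\item[(b)] For every rational $\alpha\in(0,1)$ and every $\eps>0$, there is $c_1>0$ with the following property. For every $p\ge2$ there is an instance with $\log_2B=2^p-1$ on which every funnel with at most $c_12^p/(p\ln p)$ marginal stages has $\limsup\ratio\le\frac1{2-\alpha}+\eps$.
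\end{enumerate}
\end{theorem}

\noindent Part (a) matches Theorem~\ref{thm:main} for small fixed $\eps$. In part (b), $1/(2-\alpha)$ is the limiting ratio of a uniformly random selection. So with slightly fewer stages, no constraints on group counts need do appreciably better than a lottery.

A \emph{hiring process} runs in the other direction. At each stage, the decision maker irrevocably hires an allowed batch of maximum observed utility from the items not yet hired.

\begin{theorem}[\textbf{Hiring in stages can be exponentially slower}]\label{thm:hire}
For every $0<\eps<1/2$ there are $\beta\in(0,1)$ and $c_2>0$ such that the following holds for all large $p$. On the instance with $\alpha=1/2$, equal-sized intersections, and all $\beta_\ell=\beta$, every hiring process with at most $2^{c_2p}$ marginal stages has $\limsup\ratio\le\frac89+\eps$.
\end{theorem}

\noindent On this instance $2^{c_2p}=B^{\Omega(1)}$. By Theorem~\ref{thm:plain}, a funnel with $O(p)$ stages of ordinary lower bounds achieves $\ratio\ge1-\eps$ on it. The constants in both statements depend on $\eps$.

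\section{Overview of Proofs}\label{sec:overview}

\subsection{Proof Overview of Theorems~\ref{thm:main} and~\ref{thm:plain}}

The product of the factors $\beta(i)$ over a set depends only on its group counts. If the decision maker compared sets by the \emph{product} of their observed utilities, fixing the counts would remove the bias. They compare sums instead. The funnel arranges the rejections so that this difference costs little.

\paragraph{Prices.} Linear programming duality gives the credit of item $i$ a price $\beta(i)\tau_i$. Informally, $\tau_i$ is the current cutoff in latent utility for items with the memberships of $i$. The observed utility of a rejected batch is at most the price of any credits that could have been spent at that stage.

\paragraph{From sums to products.} The decision maker therefore rejects a batch of high average observed utility only after the cheap credits have run out. A phase sweeps through the prices from low to high. The total error in passing to logarithms is one batch size times the logarithmic range of the prices. This is the source of the factor $\log B$. Once we take logarithms, the bias cancels.

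\paragraph{Cutoffs cannot be too high.} Almost every item on the shortlist has $w_i$ above its cutoff, up to rounding. So $\sum_i\tau_i$ behaves like the revenue from posted prices. The cutoffs come from a small family and cannot be tailored to the individual utilities. A revenue bound then shows that their average exceeds the unbiased cutoff by little, unless much utility has already been lost. This gives a recursion for the loss.

\subsection{Proof Overview of Theorems~\ref{thm:lb} and~\ref{thm:hire}}

To beat a lottery, a process must place a cutoff in the interior of many intersections. A marginal stage cannot forbid an exchange that preserves the group counts. In a funnel, such exchanges prevent one stage from setting cutoffs at many scales of bias. In a hiring process, they force the stage at which an intersection is served to reveal a constant fraction of its $p$ bits.

\section{Proofs}\label{sec:proofs}

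\subsection{Preliminaries}\label{sec:prelim}

In Sections~\ref{sec:prelim} and~\ref{sec:proofmain}, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $c$ and $\eta$. Let $\delta\le1/4$ be the reciprocal of an integer, to be chosen at the end. Set
\[
\Lambda=\ln(B/\delta)>1,\qquad b=\lfloor\eta\delta^2m/\Lambda\rfloor,\qquad N=\lfloor\delta m/b\rfloor .
\]
Assume, for a large constant $C_0=C_0(c,\eta)$, that
\begin{equation}\label{eq:m}
m\ge C_0\,p\,\Lambda^2\delta^{-3}\ln(p\Lambda/\delta).
\end{equation}
Then $b\ge\eta\delta^2m/(2\Lambda)\ge p\Lambda/\delta$. A phase starts with total credit between $\delta\eta m\ge b$ and $\delta m$. It therefore has at least one and at most $N=O(\Lambda/\delta)$ stages, and it rejects at most $\delta m$ items. The funnel has $\lceil(m-n)/b\rceil=O(\Lambda/\delta^2)$ stages in all.

Almost surely the utilities are positive and distinct. For nonempty $X\subseteq[m]$, define the unbiased cutoff and two measures of loss:
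\[
t(X)=w_{(|X|)},\qquad
\Gamma(X)=\sum_{k\le|X|}w_{(k)}-\sum_{i\in X}w_i,\qquad
\Psi(X)=\sum_{k\le|X|}\ln w_{(k)}-\sum_{i\in X}\ln w_i .
\]

\begin{lemma}\label{lem:loss}
We have $0\le\Gamma(X)\le\Psi(X)$ and $\Gamma(X)\le2\Psi(X)/\ln(e/t(X))$.
\end{lemma}

\begin{proof}
Write $t=t(X)$. Pair each of the top $|X|$ items that is missing from $X$ with an item of $X$ outside the top $|X|$. The utilities in a pair satisfy $w'\le t\le w\le1$. Hence
\[
\frac{w-w'}{\ln w-\ln w'}=\int_0^1w^{1-u}(w')^u\,du\le\int_0^1t^u\,du\le\min\Bigl\{1,\frac1{\ln(1/t)}\Bigr\}\le\frac2{\ln(e/t)}.
\]
Sum over the pairs.
\end{proof}

Given affine functions $P_1,\dots,P_J\colon\R^p\to\R$ with $1\le J\le N$, define their \emph{cutoff vector} $s\in\R^m$ as follows. The entry $s_i$ is the largest element of $\{0,\delta,\dots,1-\delta\}$ with $\beta(i)s_i\le\max_jP_j(\sigma^i)$, or $0$ if there is none. Let $\cS$ be the set of all cutoff vectors. It does not depend on $w$.

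\begin{lemma}[\textbf{Revenue bound}]\label{lem:revenue}
There is an event $\evE$ of probability at least $1-\delta$ on which the following hold for all nonempty $X\subseteq[m]$ and all $s\in\cS$:
\begin{align}
t(X)&\ge c\,\bigl(1-|X|/m-\delta/2\bigr),\label{eq:t}\\
\sum_{i\in X}s_i&\le|X|\,t(X)+O\bigl(\Gamma(X)+\delta m+|\{i\in X:w_i<s_i\}|\bigr).\label{eq:revenue}
\end{align}
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $\cD$, and let $v(q)=F^{-1}(1-q)\in[w_{\min},1]$ for $q\in[0,1]$. Put $\kappa=c^{-3}$ and
\[
\Phi(q)=q\,v(q)+\kappa\int_0^qv(u)\,du .
\]
Since $v'=-1/\mu(v)$, we have $\Phi''=v'\cdot\bigl(2+\kappa+q\mu'(v)/\mu(v)^2\bigr)\le0$. So $\Phi$ is concave. Also, $\nu_q:=\Phi'(q)$ satisfies $|\nu_q|=O(1)$.

Fix $s\in\cS$ and $q\in\{1/m,2/m,\dots,1\}$. The variables
\[
Z_i=(s_i+\kappa w_i-\nu_q)_+\cdot\mathbf 1[w_i\ge s_i]
\]
are independent and bounded by $O(1)$. The variable $Z_i$ equals $s_i+\kappa w_i-\nu_q$ on an upper tail of $w_i$ and vanishes elsewhere. If this tail has probability $u$, then $s_i\le v(u)$. By concavity,
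\[
\Ex Z_i\le\Phi(u)-\nu_qu\le\Phi(q)-\nu_qq .
\]
Hoeffding's inequality shows that, except with probability $e^{-\Omega(\delta^2m)}$,
\begin{equation}\label{eq:hoeffding}
\sum_{i=1}^mZ_i\le m\bigl(\Phi(q)-\nu_qq\bigr)+\delta m .
\end{equation}

A cutoff vector is determined by which of the inequalities $P_j(\sigma^i)\ge k\delta\beta(i)$ hold, for $1\le k<1/\delta$. For one $j$, these define at most $m/\delta$ halfspaces in the coefficient space $\R^{p+1}$. They have at most $(m/\delta+1)^{p+1}$ membership patterns. Thus $\ln|\cS|=O(p\Lambda\delta^{-1}\ln(m/\delta))$.

Let $\evE$ be the event that~\eqref{eq:hoeffding} holds for all $s$ and $q$, and that the empirical distribution function is uniformly within $\delta/2$ of $F$. The second condition fails with probability at most $2e^{-\delta^2m/2}$, by the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mas90}. A union bound and~\eqref{eq:m} give $\Pr[\evE]\ge1-\delta$.

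On $\evE$ we have $|F(w_{(k)})-(1-k/m)|\le\delta/2$ for all $k$. Since $F(w)\le w/c$, this gives~\eqref{eq:t}. Since $v$ is $(1/c)$-Lipschitz, it also gives, for $q=|X|/m$,
\begin{equation}\label{eq:quantiles}
v(q)\le t(X)+O(\delta),\qquad m\int_0^qv(u)\,du\le\sum_{k\le|X|}w_{(k)}+O(\delta m).
\end{equation}
Let $E=\{i\in X:w_i<s_i\}$. Then $\sum_{i\in X}(s_i+\kappa w_i-\nu_q)\le\sum_{i=1}^mZ_i+O(|E|)$. Applying~\eqref{eq:hoeffding} and cancelling $\nu_q|X|$ yields
\[
\sum_{i\in X}s_i\le|X|\,v(q)+\kappa\Bigl(m\int_0^qv(u)\,du-\sum_{i\in X}w_i\Bigr)+\delta m+O(|E|).
\]
Now~\eqref{eq:quantiles} gives~\eqref{eq:revenue}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:plain}}\label{sec:proofmain}

The two proofs differ only in Lemma~\ref{lem:sweep}. Steps 1--3 hold for every realization of the utilities.

\paragraph{Step 1: Attach prices to credits.}

\begin{lemma}\label{lem:price}
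Consider a stage of either funnel, with incoming shortlist $X$ and set $Y$. An allowed shortlist exists. Moreover, there is an affine function $P$ such that
\begin{enumerate}
\item[(i)] at most $b$ items $i\in X$ have $\widehat w_i<P(\sigma^i)$, and
\item[(ii)] the rejected batch $R$ satisfies $\sum_{i\in R}\widehat w_i\le\sum_{i\in X}y_i\min\{P(\sigma^i),\widehat w_i\}$ for every $y\in Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the linear program
\[
V=\min\Bigl\{\sum_{i\in X}x_i\widehat w_i\ :\ x\in[0,1]^X,\ y\in Y,\ \sum_{i\in X}(x_i-y_i)\,(1,\sigma^i)=0\Bigr\}.
\]
It is feasible, because we can take $x=y$. Choose an optimum $(x^\circ,y^\circ)$ in which $x^\circ$ is a vertex of the feasible region for fixed $y^\circ$. Then $x^\circ$ has at most $p+1$ fractional coordinates, and their sum is an integer $k\le p$. Round up the $k$ of them with the smallest $\widehat w_i$, and round down the others. This does not increase the objective, and it increases each group count by at most $p$. Rejecting the resulting batch leaves a shortlist that meets $L(y^\circ)$. So the stage is feasible, and the decision maker's batch satisfies $\sum_{i\in R}\widehat w_i\le V$.

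Optimal multipliers for the $p+1$ displayed equations define an affine function $P$ such that $(x^\circ,y^\circ)$ minimizes
\[
\sum_{i\in X}x_i\bigl(\widehat w_i-P(\sigma^i)\bigr)+\sum_{i\in X}y_iP(\sigma^i)
\]
over $[0,1]^X\times Y$, with minimum $V$. Thus $x_i^\circ=1$ whenever $\widehat w_i<P(\sigma^i)$. As $\sum_ix_i^\circ=b'\le b$, this proves (i). For (ii), evaluate the same expression at $y$ and $x_i=y_i\mathbf 1[\widehat w_i<P(\sigma^i)]$.
\end{proof}

Now fix a phase other than the last. It takes a shortlist $X$ to a shortlist $X'$ by rejecting batches $R_1,\dots,R_J$, each of size $b$. Let $T=bJ$. Write $Y_j$ and $P_j$ for the set and the affine function of its $j$th stage. Let $y^j$ be the credits spent at that stage, extended by zero to $X$, and let $\bar y=\sum_jy^j$. Then $0\le\bar y_i\le\delta$ and $\sum_i\bar y_i=T$.

At the end of the phase, the items of $X'$ hold less than $b$ units of credit. Hence $T\ge\delta|X'|-b$. Using $|X'|\ge(1-\delta)|X|$ and $b\le\delta^2|X|$, we get
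\begin{equation}\label{eq:T}
\delta\eta m/2\le(1-2\delta)\,\delta|X|\le T\le\delta|X|.
\end{equation}

Let $s$ be the cutoff vector of $P_1,\dots,P_J$. Define
\[
\tau_i=s_i+\delta\in[\delta,1],\qquad\theta_i=\beta(i)\tau_i\in[\delta/B,1].
\]
We call $\theta_i$ the price of the credit of item $i$. If $\tau_i<1$, then $P_j(\sigma^i)<\theta_i$ for all $j$. If $\tau_i=1$, then $\widehat w_i\le\theta_i$. So, by Lemma~\ref{lem:price}(ii), the average observed utility $A_j$ of $R_j$ satisfies
\begin{equation}\label{eq:price}
bA_j\le\sum_iy_i\theta_i\qquad\text{for every }y\in Y_j .
\end{equation}
If $i\in X'$ and $w_i<s_i$, then $\widehat w_i<P_j(\sigma^i)$ for some $j$. By Lemma~\ref{lem:price}(i), there are at most $bJ=T$ such items. Including the $T$ items of $X\setminus X'$ gives
\begin{equation}\label{eq:exceptions}
|\{i\in X:w_i<s_i\}|\le2T\le2\delta m .
\end{equation}

\paragraph{Step 2: Pass from sums to logarithms.}

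\begin{lemma}\label{lem:sweep}
For the credit funnel, and for the ordered credit funnel under~\eqref{eq:variation},
\[
b\sum_{j=1}^J\ln A_j\le\sum_i\bar y_i\ln\beta(i)+T\ln\Bigl(\frac1T\sum_i\bar y_i\tau_i\Bigr)+b\Lambda .
\]
\end{lemma}

\begin{proof}
\textbf{(Case A) The credit funnel.} We claim that, for every $\lambda>0$,
\begin{equation}\label{eq:level}
b\,|\{j:A_j>\lambda\}|\le b+\sum_{i:\,\theta_i>\lambda}\bar y_i .
\end{equation}
This is clear if no $A_j$ exceeds $\lambda$. Otherwise, let $j$ be the first stage with $A_j>\lambda$. At the start of that stage, the surviving items hold less than $b$ units of credit of price at most $\lambda$. If they held $b$ such units, these would form a vector in $Y_j$ that violates~\eqref{eq:price}. Credit is not replenished during a phase. So stages $j,\dots,J$ spend at least $b(J-j+1)-b$ units of price above $\lambda$. Every stage whose average exceeds $\lambda$ is among them, which proves~\eqref{eq:level}.

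Integrate~\eqref{eq:level} against $d\lambda/\lambda$ over $[\delta/B,1]=[e^{-\Lambda},1]$. Since $A_j\le1$, this gives
\[
b\sum_j(\ln A_j+\Lambda)\le b\Lambda+\sum_i\bar y_i(\ln\theta_i+\Lambda).
\]
The two terms $T\Lambda$ cancel. Substitute $\ln\theta_i=\ln\beta(i)+\ln\tau_i$ and apply Jensen's inequality to $\sum_i\bar y_i\ln\tau_i$.

\medskip\noindent\textbf{(Case B) The ordered credit funnel.} Let $\beta_j^+$ and $\beta_j^-$ be the largest and smallest values of $\beta(i)$ on the support of $y^j$. Applying~\eqref{eq:price} to $y^j$ gives
\[
b\ln A_j\le\sum_iy^j_i\ln\beta(i)+b\ln\frac{\beta_j^+}{\beta_j^-}+b\ln\Bigl(\frac1b\sum_iy_i^j\tau_i\Bigr).
\]
The supports lie in successive intervals of the ordering that share at most endpoints. By~\eqref{eq:variation}, $\sum_j\ln(\beta_j^+/\beta_j^-)\le\ln B\le\Lambda$. Sum over $j$ and apply Jensen's inequality to the last term.
\end{proof}

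\paragraph{Step 3: Cancel the bias.}

The constraint $L(y^j)$ says that $|R_j\cap G_\ell|\le\sum_{i\in G_\ell}y_i^j+p$ for each $\ell$. Multiply by $\ln\beta_\ell\le0$ and sum over $\ell$ to get
\[
\sum_{i\in R_j}\ln\beta(i)\ge\sum_iy_i^j\ln\beta(i)-p\ln B .
\]
By the AM--GM inequality, $\sum_{i\in R_j}\ln\widehat w_i\le b\ln A_j$. Subtract the first inequality from the second, sum over $j$, and apply Lemma~\ref{lem:sweep}. The terms $\ln\beta(i)$ cancel, leaving
\[
\sum_{i\in X\setminus X'}\ln w_i\le T\ln\Bigl(\frac1T\sum_i\bar y_i\tau_i\Bigr)+b\Lambda+Jp\Lambda .
\]
Let $\bar\tau$ be the average of $\tau_i$ over $X$. By~\eqref{eq:T},
\[
\frac1T\sum_i\bar y_i\tau_i\le\frac{\delta|X|}T\,\bar\tau\le e^{4\delta}\bar\tau,
\qquad b\Lambda\le\eta\delta^2m\le2\delta T .
\]
Also $Jp\Lambda\le\delta T$, because $b\ge p\Lambda/\delta$. Therefore
\begin{equation}\label{eq:phase}
\sum_{i\in X\setminus X'}\ln w_i\le T\ln\bar\tau+7\delta T .
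\end{equation}

\paragraph{Step 4: Bound the growth of the loss in one phase.}

From now on, suppose that $\evE$ occurs, and write $t=t(X)$. By~\eqref{eq:revenue}, \eqref{eq:exceptions}, and $|X|\ge\eta m$,
\[
\bar\tau\le t+O\bigl(\delta+\Gamma(X)/m\bigr).
\]
We have $w_{(k)}\ge t$ for $k\le|X|$. So~\eqref{eq:phase} gives
\[
\Psi(X')-\Psi(X)=\sum_{i\in X\setminus X'}\ln w_i-\sum_{k=|X'|+1}^{|X|}\ln w_{(k)}
\le T\ln\frac{\bar\tau}t+7\delta T
\le O(T)\cdot\frac{\delta+\Gamma(X)/m}{t}.
\]
Let $x=1-|X|/m$ be the fraction rejected before the phase. Put $h=T/m\le\delta$ and $\psi=\Psi/m$. If $x\ge\delta$, then $t\ge cx/2$ by~\eqref{eq:t}. The function $t\ln(e/t)$ increases on $(0,1]$. Hence Lemma~\ref{lem:loss} gives, for a constant $C_1=C_1(c,\eta)$,
\begin{equation}\label{eq:recursion}
\psi(X')\le\Bigl(1+\frac{C_1h}{x\ln(e/x)}\Bigr)\psi(X)+\frac{C_1\delta h}x
\qquad\text{whenever }x\ge\delta .
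\end{equation}

\paragraph{Step 5: Sum over the phases.}

Let $S$ be the final selection. If no phase starts with $x\ge\delta$, then fewer than $2\delta m$ items are rejected, and $\Gamma(S)\le2\delta m$.

Otherwise, let $U$ be the shortlist at the start of the first such phase, and let $U'$ be the shortlist at the start of the last phase. Since $m-|U|\le2\delta m$ and all utilities are at most $1$,
\[
\Psi(U)\le\sum_{k>|U|}\ln\frac1{w_{(k)}}\le2\delta m\ln\frac1\delta+W,
\qquad\text{where }W=\sum_{i=1}^m\Bigl(\ln\frac\delta{w_i}\Bigr)_+ .
\]
Here $\Ex W=m\int_0^\delta F(w)\,w^{-1}dw\le\delta m/c$.

The phases from $U$ to $U'$ correspond to non-overlapping intervals $[x,x+h]\subseteq[\delta,1]$ with $h\le x$. Comparing sums with integrals gives
\[
\sum\frac hx\le2\ln\frac1\delta,\qquad\sum\frac h{x\ln(e/x)}\le2\ln\ln\frac e\delta .
\]
Iterating~\eqref{eq:recursion} now yields
\[
\psi(U')\le\bigl(W/m+O(\delta\ln(1/\delta))\bigr)\ln^{2C_1}(e/\delta).
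\]
The last phase rejects at most $\delta m$ items, so $\Gamma(S)\le\Gamma(U')+\delta m\le\Psi(U')+\delta m$. Combining the two cases,
\[
\Ex[\Gamma(S)\mathbf 1_\evE]=O\bigl(m\delta\ln^{2C_1+1}(e/\delta)\bigr).
\]

On $\evE$, inequality~\eqref{eq:t} gives $w_{(k)}\ge c/4$ for $k\le m/2$. The optimal latent utility is therefore $\Omega(m)$ on $\evE$. Since $\Pr[\evE]\ge1-\delta$,
\[
1-\ratio=O\bigl(\delta\ln^{2C_1+1}(e/\delta)\bigr).
\]
Choose $1/\delta=\lceil C_2\,\eps^{-1}\ln^{2C_1+1}(e/\eps)\rceil$ with $C_2=C_2(c,\eta)$ large enough that the right side is at most $\eps$. For a large enough $C$, the hypothesis on $m$ in Theorem~\ref{thm:main} implies~\eqref{eq:m}, and the number $O(\Lambda/\delta^2)$ of stages is at most $K\eps^{-2}\ln B$. This proves both theorems.\qed

\subsection{Proof of Theorem~\ref{thm:lb}}

Fix $0<\gamma\le1/2$. Given a final selection, call $\sigma$ \emph{split} if $I_\sigma$ contains a selected item and also an unselected item with $w_i\ge\gamma$. The \emph{mass} of a set of membership vectors is the sum of their $\pi_\sigma$. Let $\rho$ be the mass of the split vectors.

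\begin{lemma}\label{lem:split}
Fix an instance with all $\pi_\sigma>0$. With probability $1-o(1)$, every selection of $\alpha m$ items obtains at most a fraction
\[
\frac{\alpha+\rho/4+\gamma}{\alpha(2-\alpha)}+o(1)
\]
of the optimal latent utility. For $\alpha=1/2$, this is $(2+\rho+4\gamma)/3+o(1)$.
\end{lemma}

\begin{proof}
The utility of a selection $S$ is $\alpha m/2+\sum_{i\in S}(w_i-1/2)$. We bound the contribution of each intersection to the last sum using the law of large numbers. A split intersection contributes at most $\sum_{i\in I_\sigma}(w_i-1/2)_+=(1/8+o(1))|I_\sigma|$. In any other intersection, either no item is selected or every item with $w_i\ge\gamma$ is selected. In the second case, its contribution is at most
\[
\sum_{i\in I_\sigma:\,w_i\ge\gamma}(w_i-1/2)\le(\gamma/2+o(1))|I_\sigma|.
\]
Finally, the optimal utility is $(\alpha-\alpha^2/2+o(1))m$.
\end{proof}

In a marginal stage, no exchange that preserves the size and the group counts can increase the observed utility of the chosen set. This is the only property of the process that we use. Assign each split $\sigma$ to a stage at which an item of $I_\sigma$ with $w_i\ge\gamma$ is rejected. Call that item its \emph{witness}.

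\paragraph{Part (a).}
Take $\gamma=10^{-4}$, all $\beta_\ell=\beta:=\gamma/3$, and
\[
\pi_\sigma=\frac1{(p+1)\binom p{|\sigma|}} .
\]
Each layer $\{\sigma:|\sigma|=k\}$ has mass $1/(p+1)$. Call $\sigma$ \emph{central} if $p/4\le|\sigma|\le3p/4$. For large $p$, the central vectors have mass at least $1/3$. Each of them satisfies $\pi_\sigma\le2^{-H_2(1/4)p}$, and $\pi_\sigma\le3\pi_{\sigma\oplus\ell}$ for all $\ell$.

Call a central $\sigma$ \emph{good} if it is split and at most $p/40$ of its neighbors $\sigma\oplus\ell$ are not split. We have
\[
\sum_{\sigma\text{ central}}\pi_\sigma\,|\{\ell:\sigma\oplus\ell\text{ is not split}\}|\le3p(1-\rho).
\]
By Markov's inequality, the good vectors have mass at least $1/3-121(1-\rho)$.

Let $\sigma,\sigma'$ be good vectors assigned to the same stage, with $|\sigma'|\ge|\sigma|+2$. Take $\ell$ with $\sigma_\ell=0$ and $\sigma'_\ell=1$, and suppose that $\sigma\oplus\ell$ and $\sigma'\oplus\ell$ are both split. At that stage, the decision maker could keep the two witnesses and instead reject one finally selected item from each of these two intersections. The group counts would not change. Both newly rejected items have at least $|\sigma|+1$ memberships. So the observed utility would rise by at least $\gamma\beta^{|\sigma|}-2\beta^{|\sigma|+1}>0$, a contradiction.

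Since $\sigma$ and $\sigma'$ are good, there are thus at most $p/20$ coordinates with $\sigma_\ell=0$ and $\sigma'_\ell=1$. There are fewer coordinates of the opposite kind. Hence $\sigma$ and $\sigma'$ are at Hamming distance at most $p/10$.

Now consider all the good vectors assigned to one stage. If they lie in three consecutive layers, their mass is at most $3/(p+1)$. Otherwise, pick one in their lowest layer and one in their highest. Each of the vectors is at least two layers away from one of these two. So they all lie in two Hamming balls of radius $p/10$, and for large $p$ their mass is at most
\[
2\cdot2^{(H_2(1/10)-H_2(1/4))p}\le2\cdot2^{-p/3}\le\frac3{p+1}.
\]
With at most $p/18$ stages, we obtain $1/3-121(1-\rho)\le1/6$. Thus $\rho\le1-1/726$, and Lemma~\ref{lem:split} gives $\limsup\ratio\le1-1/2178+4\gamma/3<1-10^{-4}$.

\paragraph{Part (b).}
Take $\pi_\sigma=2^{-p}$ and $\beta_\ell=2^{-2^{\ell-1}}$. The bias factors of the intersections are $2^{-d}$ for $d=0,\dots,2^p-1$, each occurring once. Let $\gamma=2^{-k}$ with $k\ge1$.

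Suppose that $q$ split vectors are assigned to one stage and that their exponents $d$ are congruent modulo $k+1$. We claim that $2^q\le(q+1)^{p+1}$. If not, two distinct subsets of them have the same sum of the vectors $(1,\sigma)$. Removing their common elements leaves disjoint nonempty sets $Q,Q'$ with equal sums. Let $\beta^*$ be the largest bias factor in $Q\cup Q'$, and name the sets so that it occurs in $Q$.

At that stage, the decision maker could keep the witnesses of $Q$ and reject one finally selected item from each intersection in $Q'$. This preserves the size and the group counts. It raises the observed utility by at least
\[
2^{-k}\beta^*-\beta^*\sum_{j\ge1}2^{-j(k+1)}>0,
\]
a contradiction. The claim follows, and it implies $q=O(p\ln p)$.

With $r$ stages, therefore, $\rho=O(rk\,2^{-p}p\ln p)$, with an absolute constant. Choose $k$ large and then $c_1$ small, and apply Lemma~\ref{lem:split}.\qed

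\subsection{Proof of Theorem~\ref{thm:hire}}

Take $\gamma=\eps/2$ and $\beta=\gamma/3$. Fix any outcome of a hiring process with $r$ marginal stages. Color each split $\sigma$ by the pair consisting of $|\sigma|$ and a stage at which an item of $I_\sigma$ is hired. Give all other vectors one extra color. There are at most $r(p+1)+1$ colors.

Fix $\ell$. Let $\sigma,\sigma'$ be split vectors of the same color, with $\sigma_\ell=1$ and $\sigma'_\ell=0$, and put $k=|\sigma|=|\sigma'|$. Suppose that $\sigma\oplus\ell$ and $\sigma'\oplus\ell$ are both split. Each of these intersections has an item with $w_i\ge\gamma$ that is never hired. At the stage given by the color, those two items could replace one hire from $I_\sigma$ and one from $I_{\sigma'}$. This preserves the group counts and raises the observed utility by at least $\gamma\beta^{k-1}-2\beta^k>0$, a contradiction.

So each color class of split vectors has a value $a\in\zo$ with the following property: if $\sigma$ is in the class and $\sigma_\ell\ne a$, then $\sigma\oplus\ell$ is not split.

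Let $\sigma$ be uniform on $\zo^p$, and predict $\sigma_\ell$ from the color of $\sigma$. On a class of split vectors, predict its value $a$. On the extra class, predict the majority value. The map $\sigma\mapsto\sigma\oplus\ell$ sends errors of the first kind injectively to vectors that are not split. These errors have mass at most $1-\rho$, and errors of the second kind have mass at most $(1-\rho)/2$.

Suppose that $\rho\ge2/3+\gamma$. Then each coordinate is predicted with error at most $(1-3\gamma)/2$. Subadditivity of entropy and Fano's inequality give
\[
p\le\log_2\bigl(r(p+1)+1\bigr)+p\,H_2\Bigl(\frac{1-3\gamma}2\Bigr).
\]
Let $c_2=\frac12\bigl(1-H_2(\frac{1-3\gamma}2)\bigr)>0$. For large $p$, the last inequality fails whenever $r\le2^{c_2p}$. In that case every outcome has $\rho<2/3+\gamma$, and Lemma~\ref{lem:split} gives
\[
\limsup\ratio\le\frac89+\frac{5\gamma}3\le\frac89+\eps .
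\]
This completes the proof.\qed

\section{Conclusions, Limitations, and Future Work}

Under multiplicative bias and our distributional assumptions, constraints on group counts recover almost all latent utility when the pool is narrowed in stages. For small fixed $\eps$, the worst-case number of stages is $\Theta(\log B)$. Hiring in stages can require exponentially more. The value of a non-intersectional rule thus depends on how the selection is organized.

Our analysis has several limitations. The decision maker optimizes one stage at a time. This suits an evaluator who is unaware of their bias, but it does not cover one who plans around later constraints. The policy maker must see the membership vectors and adapt to earlier shortlists. The cancellation in Step 3 uses the multiplicative model, and the revenue bound uses Assumption~\ref{asmp}. In large pools, the intersectional constraints of~\cite{MPV22} need neither assumption and take one stage. We have also not optimized the constants or the dependence on $\eps$, so the theorems do not give a practical number of stages.

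Two questions remain open. Can one vector of lower bounds per stage match Theorem~\ref{thm:main} for all $p$ without knowledge of the order of the biases? And how much utility can the best funnel guarantee with only two or three stages?

\end{document}
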